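\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathcal{SO}(3)}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\LARGE \bf
Flat Outputs for Quadrotors on All of $\mathcal{SO}(3)$, Away from Free Fall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planning and feedback linearization for quadrotors usually rely on the flat output formed by the position and a yaw angle. By the hairy ball theorem, every yaw angle is singular at some attitude, and existing methods either exclude that attitude or switch between charts. In this paper we show that a different choice of output removes the singularity. For thrust above an arbitrarily small positive threshold, we construct an explicit flat output in $\R^4$ that is regular at every attitude, together with a single smooth linearizing dynamic feedback. Given any bounds on the thrust, its rate, the vertical speed and the angular velocity, the output can be tuned to be one-to-one within these bounds. We also prove that no flat output that is regular at every attitude can contain the whole position. Finally, we give a local-to-global theorem for systems that are determined by $n$ free variables up to a compact fiber of dimension $d\le n-2$. If the vertical tangent bundle is trivial and a convexity condition holds at rest, such a system has a single one-to-one flat output near any compact set of jets. This covers quadrotors with suspended loads.
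\end{abstract}

\section{Introduction}
\label{sec:intro}

The quadrotor is differentially flat~\cite{fliess}: its state and inputs can be computed from four freely chosen functions of time and their derivatives. The customary choice is the position and a yaw angle~\cite{mellinger}. The acceleration fixes the thrust direction in the sphere $\Sp^2$, and the yaw angle fixes the remaining rotation in the circle $\Sp^1$. Kooijman, Schoellig and Antunes~\cite{kooijman} define this angle by parallel transport from the hovering direction, in order to control thrust direction and yaw independently. This identifies $\SO$ with $\Sp^2\times\Sp^1$ except when the vehicle is upside down. Watterson and Kumar~\cite{watterson} obtain such an angle from the Hopf fibration and use it in a flat output.

However, the bundle $\SO\to\Sp^2$ is not trivial, so every yaw angle fails somewhere. The established remedy is an atlas. Two yaw charts are used in~\cite{watterson}, Chang and Eun~\cite{chang} linearize the quadrotor chart by chart, and recent work on inverted flight still switches between charts~\cite{acrorl}. Welde, Kvalheim and Kumar~\cite{welde} observe that a nontrivial bundle rules out a global flat output of the geometric type that they study, and they list the quadrotor, with and without a load, as having such a bundle. The general theory of flatness singularities of Kaminski, L\'evine and Ollivier~\cite{kaminski} is also built on atlases. These works leave open whether the vehicle itself requires an atlas, or whether some other four functions parameterize its motion at all attitudes.

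In this paper, we show that one output suffices. We obtain three results.

First, for any threshold $T_0>0$ below the weight, we give a formula for an output in $\R^4$ that is flat, without singularities, whenever the thrust exceeds $T_0$ (Theorem~\ref{th:main}). It is at most two-to-one. It can be made one-to-one under any prescribed bounds on thrust, thrust rate, vertical speed and angular velocity. Outside an arbitrarily small cap around the inverted thrust direction, it is the usual output written in other coordinates. As a consequence, one smooth dynamic feedback turns the quadrotor into four independent chains of integrators at all attitudes, as long as the thrust exceeds $T_0$ (Corollary~\ref{cor:lin}).

Second, we show what has to be given up (Theorem~\ref{th:no}). A flat output that is regular at all attitudes must mix position and yaw, however many derivatives it uses. In particular it contains at most two of the three position coordinates, a number that our construction attains. Moreover, some bounds are needed for any extension of the usual output across the cap to be one-to-one.

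Third, we prove that the phenomenon is general (Theorem~\ref{th:general}). Suppose that $n$ free variables determine the motion up to a point in a compact $d$-dimensional fiber. Suppose also that the vertical tangent bundle is trivial, as it is for principal bundles, and that a convexity condition holds at rest, as it does for translation-invariant systems. Then, near any compact set of jets, there is a single regular flat output if $n\ge2$, and a one-to-one flat output if $n\ge d+2$, however twisted the bundle is.

The first result uses the classical belt trick: a rotation through $4\pi$ is a contractible loop in $\SO$. The third uses parallel transport as in~\cite{kooijman}, but from a moving pole that is computed from one of the outputs. It also relies on the submersion theorem of Phillips~\cite{phillips}, and on a separation lemma in the spirit of generic observability~\cite{takens,gauthier} and of the category proof that most smooth functions are nowhere analytic~\cite{morgenstern}.

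Section~\ref{sec:problem} gives the model and the definitions. Section~\ref{sec:output} constructs the output and the control law, and Section~\ref{sec:limits} proves the impossibility results. Section~\ref{sec:general} treats general vehicles. An example is given in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes.

\section{Problem formulation}
\label{sec:problem}

Let $p,v\in\R^3$ be the position and velocity, $R=[r_1\ r_2\ r_3]\in\SO$ the attitude, and $\omega$ the body angular velocity. With $e_3$ pointing along gravity and $S(a)b=a\times b$, the model is
\begin{equation}\label{eq:model}
\begin{aligned}
\dot p&=v, & m\dot v&=mge_3-TRe_3,\\
\dot R&=RS(\omega), & \mathcal{I}\dot\omega&=-S(\omega)\mathcal{I}\omega+\tau .
\end{aligned}
\end{equation}
The inputs are the thrust $T>0$ and the torque $\tau$. The inertia $\mathcal{I}$ is any positive definite matrix. Define
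\begin{equation}\label{eq:f}
f:=ge_3-\ddot p=\frac{T}{m}\,r_3,
\end{equation}
and write $p_h=(p_1,p_2)$ and $f_h=(f_1,f_2)=-\ddot p_h$ for the horizontal parts. A smooth curve $(p,R)$ is a trajectory if and only if $f\ne0$ and $r_3=f/\norm{f}$. It then determines $v$, $\omega$, $T$ and $\tau$.

\subsection{Flat outputs}

We use the Lie--B\"acklund notion of flatness~\cite{fliess,kaminski}. The \emph{jet} of a curve $a$ at a given time is the sequence $(a,\dot a,\ddot a,\dots)$, and $j^ka$ is its truncation at order $k$. A jet is \emph{constant} if all derivatives vanish. Spaces of jets carry the product topology, which is metrizable. A map between such spaces is smooth if each component is locally a smooth function of finitely many derivatives.

Let $\mathcal{U}$ be an open set of jets of trajectories. An \emph{output} is a smooth map $y$ from $\mathcal{U}$ to a manifold $M$ whose dimension is the number of inputs. Outputs do not depend explicitly on time. Differentiating $y$ along trajectories gives a map $jy$ from $\mathcal{U}$ to the jets of curves in $M$.

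We call $y$ a \emph{global flat output on} $\mathcal{U}$ if $jy$ is a bijection onto an open set and has a smooth inverse. The trajectories with jets in $\mathcal{U}$ are then in one-to-one correspondence with the curves in $M$ with jets in $jy(\mathcal{U})$. We call $y$ \emph{regular} at a jet if it is a global flat output on some neighborhood of that jet, and \emph{singular} there otherwise. All our outputs are obtained by composing changes of variables of the following kind.

\begin{lemma}\label{lem:fiber}
Consider curves $(a,q)$, where $j^ka$ ranges over an open set and $q$ lies in the fiber over $j^ka$ of a smooth bundle. Let $H(j^ka,q)$ be smooth. Then $(a,H)$ is regular wherever $H(j^ka,\cdot)$ is a local diffeomorphism at $q$. It is a global flat output if every $H(j^ka,\cdot)$ is an open embedding.
\end{lemma}

\begin{proof}
The map $(j^ka,q)\mapsto(j^ka,H)$ is a local diffeomorphism in the first case and an open embedding in the second. Hence $q$ is, locally or globally, a smooth function of $(j^ka,H)$, and the only constraint on the curve $(a,H)$ is that $(j^ka,H)$ lie in an open set.
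\end{proof}

\subsection{Two yaw angles}

Let $Y(\cdot)$ and $Z(\cdot)$ denote the rotations about $e_2$ and $e_3$, and write $R=Z(\alpha)Y(\theta)Z(\gamma)$ with $\theta\in[0,\pi]$. Thus $\theta$ is the angle between $r_3$ and $e_3$, and $\alpha$ is the argument of $f_h$ when $f_h\neq0$. Then
\[
R=\Gamma_\pm(r_3)Z(\psi_\pm),
\]
where
\[
\psi_\pm:=\gamma\pm\alpha,\qquad
\Gamma_\pm(r_3):=Z(\alpha)Y(\theta)Z(\mp\alpha).
\]
The matrix $\Gamma_+$ is the rotation along the geodesic from $e_3$ to $r_3$, so $\psi_+$ is the parallel transport angle of~\cite{kooijman}. Since
\begin{equation}\label{eq:flip}
Z(\alpha)Y(\pi)Z(\alpha)=Y(\pi),
\end{equation}
the matrix $\Gamma_-$ is $Y(\pi)$ followed by the rotation along the geodesic from $-e_3$ to $r_3$. Therefore $\psi_\pm\in\Sp^1$ is smooth where $r_3\ne\mp e_3$, and $(p,\psi_\pm)$ is a global flat output there by Lemma~\ref{lem:fiber}.

We have $\omega_3=\dot\gamma+\dot\alpha\cos\theta$ and $|\dot\alpha|\sin\theta\le\norm{\omega}$, so that
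\begin{equation}\label{eq:psidot}
\dot\psi_\pm=\omega_3+\dot\alpha\,(\pm1-\cos\theta).
\end{equation}
Using $1-|\cos\theta|\le\sin\theta$, and continuity at the poles, we obtain
\begin{equation}\label{eq:psibound}
|\dot\psi_\pm|\le2\norm{\omega}\quad\text{when }\pm\cos\theta\ge0 .
\end{equation}

The problem is to replace the two outputs $(p,\psi_\pm)$ by one. We fix an arbitrarily small $T_0\in(0,mg)$ and let $\mathcal{X}$ be the set of all jets with $T>T_0$. For an arbitrarily large $L$, the \emph{flight envelope} $\mathcal{X}_L\subset\mathcal{X}$ is defined by
\begin{equation}\label{eq:envelope}
T<L,\quad |\dot T|<L,\quad |v_3|<L,\quad \norm{\omega}<L .
\end{equation}
It places no restriction on position, attitude or torque.

\section{A flat output on all of $\SO$}
\label{sec:output}

Section~\ref{sec:construction} defines the output, Section~\ref{sec:inversion} inverts it, and Section~\ref{sec:law} derives the linearizing control law.

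\subsection{Construction}\label{sec:construction}

The two yaw angles differ by $2\alpha$, which turns through $4\pi$ when $r_3$ goes once around $-e_3$. This loop cannot be contracted among the rotations of a circle, but it can among the rotations of a sphere. We therefore draw altitude and yaw as latitude and longitude on a sphere, and turn that sphere over as the vehicle turns over. To preserve flatness, the rotation of the sphere must be known before the altitude is decoded. So we let it depend on $f_h=-\ddot p_h$ only, rather than on $r_3$.

Fix $\epsilon\in(0,\pi/2)$ and let $\rho:=(T_0/m)\sin(\epsilon/2)$. On $\mathcal{X}$,
\begin{equation}\label{eq:tube}
\norm{f_h}\le\rho\ \Longrightarrow\ \theta<\frac{\epsilon}{2}\ \text{ or }\ \theta>\pi-\frac{\epsilon}{2}.
\end{equation}
Hence $\mathcal{X}$ is the union of its open subsets
\[
\mathcal{U}_+:=\{f_3>0\text{ or }\norm{f_h}>\rho\},\qquad
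\mathcal{U}_-:=\{f_3<0\},
\]
and $\psi_\pm$ is smooth on $\mathcal{U}_\pm$.

Choose a smooth function $\vartheta$ on $[0,\infty)$ that equals $\pi$ near $0$ and vanishes on $[\rho,\infty)$. Define
\[
A_+(f_h):=I,\qquad A_-(f_h):=Z(\alpha)Y\big(\vartheta(\norm{f_h})\big)Z(\alpha).
\]
By~\eqref{eq:flip}, $A_-$ is constant near $f_h=0$, so it is smooth on $\R^2$. For $\norm{f_h}\ge\rho$ it equals $Z(2\alpha)$.

Next, choose a smooth function $\chi(\theta)$ that vanishes for $\theta\le\pi-\epsilon$ and equals $1$ for $\theta\ge\pi-\epsilon/2$. For a constant $N\ge0$, define on $\mathcal{U}_\pm$
\begin{equation}\label{eq:Q}
\phi_\pm:=\psi_\pm+N\chi(\theta)v_3,\qquad Q:=A_\pm(f_h)Z(\phi_\pm).
\end{equation}
On $\mathcal{U}_+\cap\mathcal{U}_-$ we have $\norm{f_h}>\rho$ and $\phi_+=\phi_-+2\alpha$, so the two definitions of $Q$ agree. Thus $Q$ is a smooth function of $(v_3,R,T)$ on all of $\mathcal{X}$. The term containing $N$ serves only to make the output one-to-one.

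Finally, let $\lambda(s):=\frac23\arctan s$ and
\[
c(s):=[\,\cos\lambda(s)\ \ 0\ \ \sin\lambda(s)\,]^\top .
\]
Note that $\cos\lambda>\frac12$ and $\norm{c'}<1$. The proposed output is
\begin{equation}\label{eq:y}
\eta:=Q\,c(p_3)\in\Sp^2,\qquad y:=\big(p_1,\ e^{p_2}\eta\big)\in\R^4 .
\end{equation}
It is the image of $(p_1,p_2,\eta)$ under an open embedding of $\R^2\times\Sp^2$ in $\R^4$, so either form may be used.

\subsection{Regularity and inversion}\label{sec:inversion}

Let $C$ be a constant such that $\norm{\frac{d}{dt}A_-(f_h)}\le C\norm{\dot f_h}$ whenever $\norm{f_h}\le\rho$.

\begin{theorem}\label{th:main}
Let $0<T_0<mg$ and $0<\epsilon<\pi/2$. The output~\eqref{eq:y} is a smooth function of $(p,v,R,T)$ for $T>T_0$, and it has the following properties.
\begin{itemize}
\item[(i)] It is regular at every jet in $\mathcal{X}$, and $jy$ is at most two-to-one on $\mathcal{X}$.
\item[(ii)] For $\theta\le\pi-\epsilon$ it equals $\iota(p,\psi_+)$, where $\iota$ is a fixed open embedding of $\R^3\times\Sp^1$ in $\R^4$.
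\item[(iii)] It is a global flat output on $\mathcal{X}_L$, provided that
\begin{equation}\label{eq:N}
Ng>10L+2C(L+L^2)/m .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
For fixed $j^2p$, the angle $\phi_\pm$ differs from $\psi_\pm$ by a constant. By Lemma~\ref{lem:fiber} with $a=p$, the pair $(p,\phi_\pm)$ is a global flat output on $\mathcal{U}_\pm$. For fixed $j^2p_h$, the map
\[
(p_3,\phi_\pm)\mapsto\eta=A_\pm(-\ddot p_h)Z(\phi_\pm)c(p_3)
\]
is an open embedding of $\R\times\Sp^1$ onto a band in $\Sp^2$. By Lemma~\ref{lem:fiber} with $a=p_h$, the pair $(p_h,\eta)$ is a global flat output on $\mathcal{U}_+$ and also on $\mathcal{U}_-$. These two sets cover $\mathcal{X}$, which proves~(i).

If $\theta\le\pi-\epsilon$, then the jet lies in $\mathcal{U}_+$ by~\eqref{eq:tube}, and $\chi=0$. This proves~(ii) with $\iota(p,\psi)=(p_1,e^{p_2}Z(\psi)c(p_3))$.

For~(iii), suppose that two different jets in $\mathcal{X}_L$ have the same image under $jy$. One of them must lie in $\mathcal{U}_-\setminus\mathcal{U}_+$ and the other in $\mathcal{U}_+\setminus\mathcal{U}_-$. They share $f_h=-\ddot p_h$, so $\norm{f_h}\le\rho$ for both. We compare their values of $\norm{\dot\eta}$.

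At the jet in $\mathcal{U}_+\setminus\mathcal{U}_-$, \eqref{eq:tube} gives $\theta<\epsilon/2$. Nearby, $\eta=Z(\psi_+)c(p_3)$, and~\eqref{eq:psibound} yields
\[
\norm{\dot\eta}\le|\dot\psi_+|+|v_3|<3L .
\]

At the jet in $\mathcal{U}_-\setminus\mathcal{U}_+$, \eqref{eq:tube} gives $\theta>\pi-\epsilon/2$, so $\chi=1$ nearby. An inverted vehicle accelerates downwards: $\dot v_3=g-f_3>g$. Hence $\dot\phi_->Ng-2L$ by~\eqref{eq:psibound}. Moreover, $\norm{\dot f_h}\le(L+L^2)/m$ by~\eqref{eq:f} and~\eqref{eq:envelope}. Therefore
\[
\norm{\dot\eta}\ge\tfrac12(Ng-2L)-L-C(L+L^2)/m>3L .
\]
This contradiction shows that $jy$ is one-to-one on $\mathcal{X}_L$. Together with~(i), this proves~(iii).
\end{proof}

The proof gives the inverse on $\mathcal{X}_L$ in closed form. Read $p_h$ and $\eta$ from $y$. Take the sign $-$ if $\norm{\ddot p_h}\le\rho$ and $\norm{\dot\eta}>3L$, and the sign $+$ otherwise. The latitude and longitude of $A_\pm(-\ddot p_h)^\top\eta$ are $\lambda(p_3)$ and $\phi_\pm$. Then~\eqref{eq:f} gives $T$ and $r_3$, and
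\[
R=\Gamma_\pm(r_3)\,Z\big(\phi_\pm-N\chi(\theta)\dot p_3\big).
\]
Although it is written by cases, this inverse is smooth by Theorem~\ref{th:main}. It expresses $R$ and $T$ through $j^4y$, and $\tau$ through $j^6y$.

\subsection{Linearizing control law}\label{sec:law}

\begin{corollary}\label{cor:lin}
There is a smooth dynamic feedback with twelve states, including $T$ and $\dot T$, that is defined whenever $T>T_0$ and under which
\[
y^{(6)}=u,
\]
where $u\in\R^4$ is the new input. The map from the closed-loop state to $j^5y\in\R^{24}$ is a local diffeomorphism. Under~\eqref{eq:N}, it is one-to-one on the set of states satisfying~\eqref{eq:envelope}.
\end{corollary}

\begin{proof}
We add integrators in three steps. Each step uses only quantities that are defined for all $T>T_0$.

First, take $T$ and $\dot T$ as states, as in~\cite{mistler}. Up to terms that depend only on the state,
\[
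-mp^{(4)}=\ddot Tr_3+T(\dot\omega_2r_1-\dot\omega_1r_2).
\]
So $(p^{(4)},\dot\omega_3)$ is an invertible affine function of $(\ddot T,\tau)$. Let $\mu:=e_2^\top Q^\top\dot Qe_1$ be the third component of the body angular velocity of $Q$. By~\eqref{eq:Q}, on $\mathcal{U}_\pm$ the difference $\mu-\dot\phi_\pm$ is a function of $j^3p_h$, and $\mu-\omega_3$ is a function of $j^3p$. Hence we may take $(p^{(4)},\dot\mu)$ as the input. On $\mathcal{U}_\pm$ the state has coordinates $(j^3p,j^1\phi_\pm)$.

Second, place two integrators before each of $p_1^{(4)}$, $p_2^{(4)}$ and $\dot\mu$. On $\mathcal{U}_\pm$ the state now has coordinates $(j^5p_h,j^3p_3,j^3\phi_\pm)$, or equivalently $(j^5p_h,j^3\eta)$. The vectors $t_1:=Qe_2$ and $t_2:=\eta\times t_1$ form a basis of the tangent plane to $\Sp^2$ at $\eta$. Let $a_i:=t_i^\top\eta^{(4)}$. Since $(p_3,\phi_\pm)\mapsto\eta$ is a local diffeomorphism, $(p_h^{(6)},a_1,a_2)$ is an invertible affine function of the current input $(p_h^{(6)},p_3^{(4)},\mu^{(3)})$. We take it as the input.

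Third, place two integrators before each $a_i$. On $\mathcal{U}_\pm$ the vectors $t_i$ are functions of $(j^2p_h,\eta)$. So the state has coordinates $(j^5p_h,j^5\eta)$, or equivalently $j^5y$, and $y^{(6)}$ is an invertible affine function of $(p_h^{(6)},\ddot a_1,\ddot a_2)$. Solving $y^{(6)}=u$ defines the feedback, which has $2+6+4$ states.

The last claim follows as in Theorem~\ref{th:main}(iii), where only $j^2y$ was used to tell $\mathcal{U}_+$ from $\mathcal{U}_-$.
\end{proof}

\begin{remark}
The image of the state space is a proper open subset of $\R^{24}$, and a solution of the linear system can leave it, for instance by reaching $T=T_0$. Thus Corollary~\ref{cor:lin} does not give a continuous globally stabilizing feedback, which cannot exist~\cite{bhat}.
\end{remark}

\section{Limits of decoupling}
\label{sec:limits}

The output~\eqref{eq:y} mixes altitude with yaw, and we proved that it is one-to-one only on a flight envelope. We now account for both features.

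For $R\in\SO$, let $x_R$ be the jet at $t=0$ of the trajectory with constant attitude $R$, thrust $mg$, and $p(0)=v(0)=0$. The \emph{hovering jets} are those with constant $p$ and constant $R=Z(\psi)$. They form a manifold $\R^3\times\Sp^1$. We will use the following fact.

\smallskip
\noindent$(*)$ \emph{No continuous map from $\SO$ to $\R$ or $\Sp^1$ restricts to an immersion of the circle $\psi\mapsto Z(\psi)$.}
\smallskip

Indeed, a circle cannot be immersed in $\R$. An immersion of a circle in $\Sp^1$ has nonzero degree, whereas the fundamental group of $\SO$ is finite.

\begin{theorem}\label{th:no}
The following statements hold for outputs that depend on any number of derivatives.
\begin{itemize}
\item[(i)] Let $y=(y_a,y_b)$, with $y_a$ in a three-dimensional manifold and $y_b$ in $\R$ or $\Sp^1$. Suppose that $y$ is defined at every $x_R$ and is regular at every hovering jet. Then, on the hovering jets, $y_a$ is not independent of $\psi$ and $y_b$ is not independent of $p$.
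\item[(ii)] Let $\iota:\R^3\times\Sp^1\to M$ be an open embedding and $0<\epsilon<\pi/2$. If an output $y$ on $\mathcal{X}$ equals $\iota(p,\psi_+)$ whenever $\theta<\pi-\epsilon$, then $jy$ is not one-to-one on all of $\mathcal{X}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The map $jy$ sends hovering jets to constant jets. Its smooth local inverses therefore provide smooth local left inverses of the restriction of $y$ to $\R^3\times\Sp^1$. This restriction is thus a local diffeomorphism. If either $\partial y_a/\partial\psi$ or $\partial y_b/\partial p$ vanished identically, its Jacobian would be block triangular, and $\partial y_b/\partial\psi$ would never vanish. Then $R\mapsto y_b(x_R)$ would contradict~$(*)$.

(ii) Suppose that $jy$ is one-to-one. We show that every $y(x_R)$ lies in the image of $\iota$. The $\Sp^1$-component of $\iota^{-1}(y(x_R))$ then contradicts~$(*)$.

Let $R_s$, $s\in[0,1]$, be a smooth path from $I$ to $R$. Let $\kappa:[-1,1]\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ near $\pm1$. Denote by $y_s(t)$ the output along the trajectory with attitude $R_{s\kappa(t)}$, thrust $mg$, and $p(0)=v(0)=0$. Let $\Lambda$ be the set of $s$ for which $y_s([-1,1])$ lies in the image of $\iota$. This set is open in $[0,1]$ and contains $0$.

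For $s\in\Lambda$, write $y_s=\iota(\tilde p,\tilde\psi)$ and $\tilde f=ge_3-\ddot{\tilde p}$. Suppose that at some time $\norm{\tilde f}>g$ and the angle between $\tilde f$ and $-e_3$ exceeds $\epsilon$. Near that time, $(\tilde p,\tilde\psi)$ defines a trajectory with thrust greater than $mg$ and with the same output $y_s$. This contradicts injectivity. So at each time either $\norm{\tilde f}\le g$ or $\norm{\tilde f}\cos\epsilon\le-\tilde f_3$. In both cases,
\[
\norm{\tilde f}\cos\epsilon\le2g-\tilde f_3 .
\]
Near $t=\pm1$ the attitude is $I$, so $\tilde p=p$ there. It follows that $\int_{-1}^1\tilde f_3\,dt=\int_{-1}^1f_3\,dt\ge-2g$, and hence
\[
\int_{-1}^{1}\norm{\tilde f}\,dt\le\frac{6g}{\cos\epsilon}.
\]
Since $p(-1)$ and $v(-1)$ are bounded uniformly in $s$, so is $\tilde p$. All curves $y_s$ with $s\in\Lambda$ therefore lie in one compact subset of the image of $\iota$, and $\Lambda$ is closed. We conclude that $1\in\Lambda$, and $y(x_R)=y_1(0)$ lies in the image of $\iota$.
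\end{proof}

By~(i), a flat output that is regular at all attitudes cannot contain $p$, nor any scalar component that is invariant under all translations. The output $(p_1,p_2,\eta)$ keeps two position coordinates. Its component $\eta$ is invariant under horizontal translations, and the whole output is equivariant under rotations about the vertical. Of the rigid motions that preserve gravity, it gives up only the vertical translations.

\section{From local to global flatness}
\label{sec:general}

Section~\ref{sec:output} used the fact that $f_h$ does not involve $p_3$. This fails, for example, when the vehicle carries a load. We now give a construction that needs no such structure. Section~\ref{sec:class} defines the class of systems, Sections~\ref{sec:sep} and~\ref{sec:pole} produce a moving pole, and Section~\ref{sec:overall} assembles the output.

\subsection{Systems that are flat up to a fiber}\label{sec:class}

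Let $B$ be an open subset of a Euclidean space, and let $\Pi:E\to B$ be a smooth bundle whose fibers $E_b$ are compact $d$-dimensional manifolds without boundary. Let $\sigma$ be a smooth function with values in $B$, defined on an open set of $k$-jets of $p\in\R^n$. We consider the system whose trajectories are the curves $(p,q)$ in $\R^n\times E$ with
\begin{equation}\label{eq:system}
\Pi(q)=\sigma(j^kp).
\end{equation}
Each local trivialization of $E$ gives a local flat output of dimension $n+d$.

Let $K$ be a compact set of jets of~\eqref{eq:system}. Such a set is obtained by confining $j^kp$ to a compact subset of the domain of $\sigma$ and imposing an arbitrary bound on each derivative of $p$ and $q$. We make two assumptions.
\begin{itemize}
\item[(A1)] The vector bundle $\ker d\Pi$ over $E$ is trivial.
\item[(A2)] The values of $\sigma$ at those jets in $K$ for which $p$ is constant lie in a convex subset of $B$.
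\end{itemize}
Every principal bundle satisfies (A1), whether or not it is itself trivial. Assumption (A2) holds whenever $\sigma$ depends only on the derivatives of $p$.

For the quadrotor, $n=3$, $d=1$, $\sigma=f$, and
\begin{equation}\label{eq:E}
B=\R^3\setminus\{0\},\quad E=\{(b,R)\mid Re_3=b/\norm{b}\}.
\end{equation}
The same bundle, with $\sigma$ the required thrust vector, describes a quadrotor subject to any smooth drag force that depends only on velocity. It also describes a quadrotor carrying a point mass on a taut cable, with $p$ the load position and $k=4$~\cite{sreenathlee}. Both assumptions hold in these cases. For $d$ quadrotors sharing a point mass on taut cables, $p$ consists of the load position and $d-1$ cable forces, so that $n=3d$~\cite{sreenathkumar}. Here $E$ is a product of $d$ copies of~\eqref{eq:E}, and (A2) holds if every thrust has an upward component at the jets in $K$ with constant $p$. In all these examples $n\ge d+2$.

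\subsection{Separating jets with one function}\label{sec:sep}

The next lemma shows that one scalar signal can reveal the location of a moving point, even in the presence of an unknown additive signal with bounded derivatives. We give $C^\infty(P)$ the topology of uniform convergence of each derivative on compact sets, and we take jets at $t=0$.

\begin{lemma}\label{lem:sep}
Let $P$ be a manifold and $\mathcal{K}$ a compact set of jets of curves $(\xi,a)$ in $P\times\R$. For a dense set of $h\in C^\infty(P)$, the following hold for all $(\xi,a),(\tilde\xi,\tilde a)\in\mathcal{K}$ with $\xi$ nonconstant.
\begin{itemize}
\item[(i)] The jet of $a+h\circ\xi$ is nonconstant.
\item[(ii)] If $a+h\circ\xi$ and $\tilde a+h\circ\tilde\xi$ have the same jet, then $\xi(0)=\tilde\xi(0)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Baire's theorem, it suffices to show that each property holds on a countable intersection of open dense sets. We start with~(ii).

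The pairs with $\xi$ nonconstant and $\xi(0)\ne\tilde\xi(0)$ form an open subset of $\mathcal{K}\times\mathcal{K}$. Write it as a countable union of compact sets $\mathcal{C}$. We take each $\mathcal{C}$ so small that there are $F,\beta\in C^\infty(P)$, an integer $s\ge1$ and $c_0>0$ such that, for every pair in $\mathcal{C}$,
\[
|(F\circ\xi)^{(s)}(0)|\ge c_0,
\]
$\beta=1$ near $\xi(0)$, and $\beta=0$ near $\tilde\xi(0)$. Let $G$ be the set of $h$ for which the two jets in~(ii) differ for every pair in $\mathcal{C}$. If $h\in G$, then by compactness the difference is bounded away from zero in finitely many derivatives. So $G$ is open.

To show that $G$ is dense, fix $h$ and an integer $l\ge0$, and put
\[
h_\nu:=h+\nu^{-l-1}\beta\cos(\nu F).
\]
As $\nu\to\infty$, $h_\nu$ tends to $h$ with $l$ derivatives on compact sets. Since $l$ is arbitrary, it is enough to prove that $h_\nu\in G$ for all large $\nu$.

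Suppose not. Along a sequence $\nu\to\infty$, choose a pair in $\mathcal{C}$ that $h_\nu$ does not separate, and let $F_\nu:=F\circ\xi$ for this pair. Each derivative of $a$, $\tilde a$, $h\circ\xi$ and $h\circ\tilde\xi$ is bounded on $\mathcal{C}$. Hence, for each $r\ge1$,
\begin{equation}\label{eq:cosbound}
\big(\cos(\nu F_\nu)\big)^{(r)}(0)=O(\nu^{l+1}).
\end{equation}
Define
\[
\Omega_\nu:=\max_{1\le i\le s}\big|\nu F_\nu^{(i)}(0)\big|^{1/i}\ \ge\ (c_0\nu)^{1/s}
\]
and $\Theta_\nu(t):=\nu F_\nu(t/\Omega_\nu)$. The derivatives of $\Theta_\nu$ at $0$ of orders $1,\dots,s$ have absolute value at most one, with equality for at least one order. The derivative of order $i>s$ is $O(\nu^{1-i/s})$ and tends to zero. Along a subsequence, with $\Theta_\nu(0)$ taken modulo $2\pi$, the jets of $\Theta_\nu$ therefore converge to the jet of a nonconstant real polynomial $\Theta$.

By~\eqref{eq:cosbound}, $(\cos\Theta_\nu)^{(r)}(0)=O(\nu^{l+1-r/s})$. So $(\cos\Theta)^{(r)}(0)=0$ for all $r>s(l+1)$. The entire function $\cos\Theta$ is then a polynomial. It is bounded on $\R$ and hence constant, which is impossible for nonconstant $\Theta$.

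For~(i), repeat the argument with single jets in place of pairs and with $\beta=1$. If $a+h_\nu\circ\xi$ has a constant jet, then~\eqref{eq:cosbound} holds again.
\end{proof}

\subsection{A moving pole}\label{sec:pole}

We now change the free variables so that one of them alone locates $\sigma$ approximately.

\begin{lemma}\label{lem:pole}
Let $n\ge2$ and assume (A2). There are a global flat output $(w,z)\in\R^{n-1}\times\R$ for the free variable $p$, a smooth function $\hat\sigma(j^rz)$, and a point $b_0\in B$, such that at every jet in $K$:
\begin{itemize}
\item[(i)] the segment from $\sigma(j^kp)$ to $\hat\sigma(j^rz)$ lies in $B$;
\item[(ii)] if the jet of $w$ is constant, then $\hat\sigma(j^rz)=b_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sep} with $\xi=p_n$ and $a=p_1$ to obtain a function $h_0$, and set
\[
w:=\big(p_1+h_0(p_n),\,p_2,\dots,p_{n-1}\big).
\]
Then $(w,p_n)$ are coordinates on $\R^n$. By Lemma~\ref{lem:sep}(i), on $K$ the jet of $w$ is constant if and only if that of $p$ is. Next, apply Lemma~\ref{lem:sep} with $\xi=j^kw$ and $a=p_n$ to obtain a function $h$, and set
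\[
z:=p_n+h(j^kw).
\]
By Lemma~\ref{lem:fiber}, $(w,z)$ is a global flat output.

Let $\mathcal{Z}:=jz(K)$, a compact metric space, and let $\mathcal{Z}_0\subset\mathcal{Z}$ consist of the constant jets. For $\zeta\in\mathcal{Z}$, let $K_\zeta$ be the set of jets in $K$ with $jz=\zeta$. We claim that $h$ can be chosen so that each $\sigma(K_\zeta)$ lies in an open convex set $B_\zeta\subset B$.

If $\zeta\in\mathcal{Z}_0$, then Lemma~\ref{lem:sep}(i) shows that $w$, and hence $p$, is constant at each jet in $K_\zeta$. By (A2) and compactness, one open convex set $B_0\subset B$ serves for all these $\zeta$. If $\mathcal{Z}_0$ is empty, let $B_0$ be any ball in $B$. Fix $b_0\in B_0$.

If $\zeta\notin\mathcal{Z}_0$, then $p$, and hence $w$, is nonconstant at each jet in $K_\zeta$. By Lemma~\ref{lem:sep}(ii), all these jets have the same $j^kw$. Their values of $j^kp_n$ differ only through the derivatives of $h(j^kw)$ up to order $k$. By density, we can choose $h$ so that these derivatives are as small as we wish on $K$. Since $\sigma$ is uniformly continuous on the $k$-jets of $K$, we can thus make the diameter of every such $\sigma(K_\zeta)$ smaller than the distance from $\sigma(K)$ to the complement of $B$. A ball then serves as $B_\zeta$, and the claim follows.

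The sets $V_\zeta:=\{\zeta'\in\mathcal{Z}\mid\sigma(K_{\zeta'})\subset B_\zeta\}$ are open in $\mathcal{Z}$, because $K$ is compact, and they cover $\mathcal{Z}$. Define $V_0\supset\mathcal{Z}_0$ in the same way from $B_0$. Choose $\delta>0$ so that every ball of radius $\delta$ in $\mathcal{Z}$ lies in some $V_\zeta$, and lies in $V_0$ if it meets $\mathcal{Z}_0$.

Since $\mathcal{Z}$ has the product topology, for large $r$ there are finitely many smooth functions $\beta_i(j^rz)\ge0$, $i\ge1$, with sum one on $\mathcal{Z}$, such that each set $\mathcal{Z}_i:=\mathcal{Z}\cap\{\beta_i>0\}$ is nonempty and has diameter less than $\delta$. Put $b_i:=b_0$ if $\mathcal{Z}_i$ meets $\mathcal{Z}_0$. Otherwise, choose $b_i\in\sigma(K_\zeta)$ for some $\zeta\in\mathcal{Z}_i$. Define
\[
\hat\sigma:=\sum_{i\ge1}\beta_i\,b_i .
\]

Consider a jet in $K_\zeta$. All $\mathcal{Z}_i$ that contain $\zeta$ lie in the ball of radius $\delta$ about $\zeta$. By the choice of $\delta$, the corresponding points $b_i$ and the value of $\sigma$ lie in one convex subset of $B$. This proves~(i). If $w$ is constant, then $\zeta\in\mathcal{Z}_0$ and all these $b_i$ equal $b_0$. This proves~(ii).
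\end{proof}

\subsection{Overall flat output}\label{sec:overall}

It remains to combine the fiber with the variables $w$. Let $P:=E\times\R^{n-1}$, and write $\Pi$ also for the projection $P\to B$.

We use the following theorem of Phillips~\cite{phillips}. If a manifold $\Phi$ has no compact component, then differentiation is a weak homotopy equivalence from the space of submersions $\Phi\to\R^e$, with the $C^1$ compact-open topology, to the space of fiberwise surjective bundle maps $T\Phi\to T\R^e$.

\begin{lemma}\label{lem:H}
Let $n\ge2$ and assume (A1). For each compact $D\subset P$ there is a smooth map $H:P\to\R^{n+d-1}$ such that $(\Pi,H)$ is a local diffeomorphism at every point of $D$.
\end{lemma}

\begin{proof}
Take $\Phi=E_b\times\R^{n-1}$, which has no compact component, and $e=\dim\Phi$. As $b$ varies, the two spaces in Phillips' theorem form locally trivial bundles over $B$, and differentiation is a weak equivalence on each fiber. By (A1), the second bundle has a section: map each tangent space of $\Phi$ onto $T_0\R^e$ using the trivialization. Since $B$ is a CW complex, this section lifts up to homotopy to the first bundle. The homotopy lifting property turns the lift into a section.

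We thus have local diffeomorphisms $H_b:E_b\times\R^{n-1}\to\R^e$ that depend continuously on $b$. In a sufficiently small trivializing neighborhood, this family is $C^1$-close, on compact parts of the fibers, to a family that is constant in $b$. Combine finitely many such constant families by a smooth partition of unity near $\Pi(D)$. The resulting smooth map $H$ is $C^1$-close to $H_b$ along the fibers at the points of $D$, so its derivative along the fibers is invertible there.
\end{proof}

\begin{theorem}\label{th:general}
Let $K$ be a compact set of jets of~\eqref{eq:system}, and assume (A1) and (A2).
\begin{itemize}
\item[(i)] If $n\ge2$, there is an output in $\R^{n+d}$ that is regular at every jet in a neighborhood of $K$.
\item[(ii)] If also $n\ge d+2$, there is a global flat output in $\R^{n+d}$ on a neighborhood of $K$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $w$, $z$, $\hat\sigma$ and $b_0$ from Lemma~\ref{lem:pole}. The segment from $\sigma$ to $\hat\sigma$ lies in $B$ for all jets near $K$. Choose a connection on $E$, and let $\hat q$ be the parallel transport of $q$ along this segment. Since the fibers are compact, the transport is a diffeomorphism $E_\sigma\to E_{\hat\sigma}$ that depends smoothly on the endpoints. The change of variables $(p,q)\mapsto(z,\hat q,w)$ is therefore smoothly invertible. It identifies a neighborhood of $K$ with an open set of jets of the system
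\[
\xi:=(\hat q,w)\in P,\qquad \Pi(\xi)=\hat\sigma(j^rz).
\]
In this system the fiber depends on $z$ alone.

Let $W\subset\R^{n-1}$ be a closed ball about the origin that contains all values of $w$ on $K$. Let $D$ be the compact set of points of $E\times W$ that lie over $\hat\sigma(K)\cup\{b_0\}$. Take $H$ from Lemma~\ref{lem:H} and define
\[
y:=\big(z,\,H(\hat q,w)\big).
\]
By Lemma~\ref{lem:fiber} with $a=z$, this output is regular at each jet in $K$, and hence near $K$. This proves~(i).

For~(ii), we adjust $H$ while keeping the conclusion of Lemma~\ref{lem:H}. The map $H(\cdot,0)$ immerses the compact manifold $E_{b_0}$ in a space of dimension $n+d-1\ge2d+1$. By Whitney's theorem~\cite{hirsch}, an arbitrarily small perturbation of $H$ makes this immersion an embedding. Then $H$ is one-to-one on a neighborhood of $E_{b_0}\times\{0\}$ in $E_{b_0}\times\R^{n-1}$. After replacing $H(\hat q,w)$ by $H(\hat q,\delta w)$ with a small $\delta\in(0,1)$, the map $H$ embeds $E_{b_0}\times W$.

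This property and the conclusion of Lemma~\ref{lem:H} persist under $C^1$-small perturbations on $D$. We may therefore assume that the first component of $H$ satisfies Lemma~\ref{lem:sep}, with $a=0$ and with $\xi$ ranging over the jets that come from $K$.

Suppose now that two jets in $K$ have the same image under $jy$, and denote their components in $P$ by $\xi$ and $\tilde\xi$. If either is nonconstant, then $\xi(0)=\tilde\xi(0)$ by Lemma~\ref{lem:sep}(ii). If both are constant, then both values lie in $E_{b_0}\times W$ by Lemma~\ref{lem:pole}(ii), and again $\xi(0)=\tilde\xi(0)$.

The jet of $(\Pi,H)\circ\xi=(\hat\sigma(j^rz),H(\xi))$ is determined by $jy$, and $(\Pi,H)$ is a local diffeomorphism at $\xi(0)$. Hence $\xi$ and $\tilde\xi$ have the same jet, and $jy$ is one-to-one on $K$. Finally, a continuous and locally injective map between metric spaces that is one-to-one on a compact set is one-to-one on a neighborhood of that set. This proves~(ii).
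\end{proof}

\begin{remark}
For the bundle~\eqref{eq:E}, the transported attitude $\hat R$ can be obtained by rotating $R$ along the geodesic between the directions of $\sigma$ and $\hat\sigma$. With $n=3$, the map $H=e^{w_1}\hat Re_1+w_2\hat Re_3$ is an open embedding on every fiber, so Lemma~\ref{lem:H} and the final perturbation are not needed. The functions supplied by Lemma~\ref{lem:sep} may still oscillate rapidly. Theorem~\ref{th:general} is an existence result and gives no bound on numerical conditioning.
\end{remark}

\begin{remark}
Assumption (A2) cannot be dropped from~(ii). Take~\eqref{eq:E} with $\sigma=p$, and let $K$ be the set of constant jets with $\norm{p}=1$. A global flat output in $\R^4$ would restrict to a smooth embedding of $\SO$ in $\R^4$, and no such embedding exists~\cite{hantzsche}.
\end{remark}

\section{Example}
\label{sec:example}

Consider a flip with constant thrust $T>T_0$ and constant angular velocity $\omega=\Omega e_2$, where $\Omega>0$. Let the initial attitude be a rotation about $e_1$ through a small angle $\delta>0$. At $t=\pi/\Omega$ the thrust axis misses the inverted direction by $\delta$, and~\eqref{eq:psidot} gives
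\[
\dot\psi_+=\frac{\Omega\sin\delta}{1+\cos\delta\cos\Omega t}.
\]
The peak value is $\Omega\cot(\delta/2)$, which is about $115\,\Omega$ for $\delta=1^\circ$ and is unbounded as $\delta\to0$. Yet the vehicle turns at the constant rate $\Omega$ and has no spin about its thrust axis.

The output~\eqref{eq:y} is instead a smooth function of $(t,\delta)$, including at $\delta=0$. Each of its derivatives is bounded over the flip, uniformly in $\delta$. For $L$ large enough and $N$ as in~\eqref{eq:N}, the inverse in Section~\ref{sec:inversion} recovers the whole family of flips, including the one that passes exactly through the inverted attitude.

\section{Conclusion}
\label{sec:conclusion}

The hairy ball theorem forbids a global yaw angle, but it does not forbid a flat output that is regular at all attitudes. Above any positive thrust threshold, the quadrotor has such an output and a single smooth linearizing feedback, and the output can be made one-to-one on any flight envelope~\eqref{eq:envelope}. The price is that yaw must be mixed with one position coordinate. Under (A1), (A2) and $n\ge d+2$, one output likewise replaces the atlas of a general system~\eqref{eq:system} near any compact set of jets.

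Two questions remain open. We do not know whether one output can be regular for all $T>0$. Nor do we know whether an output that does not extend the usual one can be one-to-one on all of $\mathcal{X}$.

\end{document}
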